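\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\one}{\mathbf{1}}

\title{Lebesgue Forests for Bounded Regression:\\ Near-Minimax Rates for Every Class of Level Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how well a regression function can be learned by cutting its range and fitting one classifier per cut. Responses lie in $[0,1]$, and the classifiers minimize a weighted training error over an arbitrary class $\cC$ of sets. A Lebesgue tree adds up these classifiers, and a Lebesgue forest averages trees grown on subsamples of a fixed fraction of the data. This is a variant of the Riemann-Lebesgue Forest of Qin and Huang. We introduce a combinatorial quantity, the ladder number $L_n(\cC)$. Under every distribution, a forest of two or more trees has expected squared error within $O(L_n(\cC)\log^7 n/n)$ of the best function whose level sets lie in $\cC$ up to null sets. In the worst case over designs, no estimator beats the order $L_n(\cC)/n$, even when the regression function itself has this form. For VC dimension $V$, the forest's bound is $O((V/n)^{2/3})$ with no logarithm. It follows that only three worst-case rates occur: $1/n$ up to logarithms, $n^{-2/3}$, and no convergence. The Littlestone and VC dimensions decide which one. The ensemble is needed, since one tree can have expected regret of order at least $n^{-3/5}$ on a class with $V=2$. Two boosted trees attain the worst-case bounds with high probability.
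\end{abstract}

\section{Introduction}

Random Forest \cite{breiman01} predicts by averaging responses over boxes in the feature space. Each of its trees has the ``Riemann'' form
\begin{equation}
\hat f(x)=\sum_{B}\bar y_{B}\,\one\{x\in B\}.
\end{equation}
Boxes can be a poor match for simple functions. For a linear function of $d$ uniform features, honest trees of this form cannot beat the rate $n^{-2/(d+2)}$ \cite{tan22}, although every level set is a halfspace.

Qin and Huang \cite{qin24} proposed to cut the range of the response as well, and to let a local model decide on which side of each cut a new point falls. The ``Lebesgue'' representation behind this idea is
\begin{equation}\label{cake}
f(x)=\int_0^1\one\{f(x)>t\}\,dt,\qquad 0\le f\le 1.
\end{equation}
They showed that the best response cut reduces the variance in a node at least as much as the best feature cut. They then argued informally that ensembling should carry this gain over to test error. Two questions remain. If the local models can express a class $\cC$ of sets, what accuracy can range partitioning reach, and could another method do better? And what does the ensemble contribute?

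Several earlier methods also build a function from separately fitted level sets. The probing reduction \cite{langford05} bounds squared-error regret by an average of classification regrets. For a class of VC dimension $V$ and an arbitrary distribution, this gives $\sqrt{V/n}$, the minimax regret of classification. The silhouette \cite{muller91,polonik95} is the same construction for densities. Polonik obtained faster rates for it, of cube-root type in $L^1$ for VC classes, when the true level sets belong to $\cC$.

Another line of work treats all levels together. Functions with level sets in a VC class have metric entropy $O(V/\epsilon)$, as follows from \cite{rudelson06}. General aggregation methods \cite{audibert07,liang15,rakhlin17} therefore reach the exponent $2/3$ under misspecification. They require a net of the whole function class, or optimization over nested chains of sets. For convex level sets, for instance, least squares is computed by mixed-integer programming \cite{mukherjee}. Least squares alone is also not enough, since selecting one member of a non-convex class cannot in general beat $n^{-1/2}$ \cite{lee98}.

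In this paper we show that separately fitted classifiers lose at most logarithmic factors, provided that the resulting trees are subagged. We assume i.i.d.\ data, responses in $[0,1]$, and exact minimization of weighted training error over $\cC$.
\begin{enumerate}
\item For every class $\cC$, a forest of at least two trees has expected regret $O(L_n(\cC)\log^7n/n)$, where $L_n(\cC)$ is a combinatorial parameter. In the worst case over designs, every estimator incurs $\Omega(L_n(\cC)/n)$, even on well-specified distributions. The forest does not need to know $L_n(\cC)$.
\item For VC classes the regret is $O((V/n)^{2/3})$, and this order is exact for halfspaces. The worst-case rate is $1/n$ up to logarithms if and only if $\cC$ has finite Littlestone dimension.
\item One tree can be polynomially worse than two. One step of boosting, used in place of subagging, gives the worst-case bounds with high probability.
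\end{enumerate}

The proof has two parts. First, the forest gains whenever two trees disagree, and whenever the sets within one tree fail to be nested. Together these gains act like a margin condition \cite{tsybakov04} that holds for every distribution. Second, if classifiers can overfit at many levels despite this margin, then $\cC$ contains an exactly nested configuration that is hard for every estimator. The first part is related in spirit to fast rates through abstention \cite{bousquet21}, and to the optimality of bagging in noiseless classification \cite{larsen23}.

Section \ref{method} defines the estimators and Section \ref{theory} states the results. Section \ref{examples} gives examples, and Section \ref{discussion} discusses limitations. The proofs are in the Appendix.

\section{Methodology}\label{method}

\subsection{Preliminary}

We observe $n$ independent copies of $(X,Y)\in\mathcal X\times[0,1]$ with law $P$. Let $\mu$ be the law of $X$, let $\eta(x)=\E[Y\mid X=x]$, and let $R(f)=\E(Y-f(X))^2$. The norm $\|\cdot\|$ is that of $L^2(\mu)$, and $P\psi$ is the integral of $\psi$ under $P$. The letters $C,c$ denote positive absolute constants, and $C_\alpha$ depends only on $\alpha$.

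The local models form a class $\cC$ of at least two measurable subsets of $\mathcal X$, with VC dimension $V\le\infty$. To avoid questions of measurability, we take $\cC$ countable and all fitting rules measurable. Geometric classes are understood to have rational parameters.

A function $f:\mathcal X\to[0,1]$ \emph{has its level sets in $\cC$} if
\[
\inf_{G\in\cC}\mu\big(G\,\triangle\,\{f>t\}\big)=0\quad\text{for almost every }t\in[0,1].
\]
We call $P$ \emph{well specified} if $\eta$ has its level sets in $\cC$.

A \emph{stack} $\bG=(G_t)_{t\in[0,1]}$ is a piecewise constant map from $[0,1]$ to $\cC$. Its sets need not be nested. Its \emph{sum} and its \emph{level loss} are
\begin{equation}\label{stack}
g(x)=\int_0^1\one_{G_t}(x)\,dt,\qquad
\Lambda_{\bG}(x,y)=y^2+2\int_0^1(t-y)\one_{G_t}(x)\,dt .
\end{equation}
When $G_t=\{f>t\}$, the sum is $f$ and the level loss is $(y-f(x))^2$. This is the classical decomposition of squared error into weighted classification losses \cite{schervish89}. Our benchmark is
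\begin{equation}\label{bench}
R^*_{\cC}=\inf_{\bG}P\Lambda_{\bG}
=\E Y^2+2\int_0^1\inf_{G\in\cC}\E\big[(t-Y)\one_G(X)\big]\,dt .
\end{equation}
The two expressions agree because $\E[(t-Y)\one_G(X)]$ is $1$-Lipschitz in $t$.

The \emph{regret} of an estimator $\tilde f$ is $R(\tilde f)-R^*_{\cC}$. Every $f$ with level sets in $\cC$ satisfies $R^*_{\cC}\le R(f)$, so a regret bound also bounds the excess risk over all such $f$. If $P$ is well specified, then $R^*_{\cC}=R(\eta)$ and the regret equals $\|\tilde f-\eta\|^2$.

\subsection{Lebesgue Tree}

Given $k$ observations, the local model for a cut at level $t$ is any minimizer over $\cC$ of
\begin{equation}\label{local}
Q_t(G)=\sum_{i=1}^k(t-Y_i)\one_G(X_i).
\end{equation}
Equivalently, it minimizes the classification error for the labels $\one\{Y_i>t\}$ with weights $|Y_i-t|$. Algorithm \ref{tree} finds a minimizer for every $t$ by cutting the range recursively. This recursion is the parametric search of \cite{eisner76}. For the upper sets of a partial order, it is closely related to isotonic recursive partitioning \cite{luss12}. We write $\#G$ for the number of observations in $G$.

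\begin{algorithm}[h]
\caption{Lebesgue Tree (Fitting)}\label{tree}
\begin{algorithmic}[1]
\State Minimize $Q_0$ and $Q_1$. The root node is $[0,1]$, together with these two minimizers.
\For{each node $[t_0,t_1]$, with minimizers $G_0$ of $Q_{t_0}$ and $G_1$ of $Q_{t_1}$,}
\If{$\#G_0=\#G_1$} use $G_0$ on $[t_0,t_1]$.
\Else
\State Find the level $z$ with $Q_z(G_0)=Q_z(G_1)$, and a minimizer $G$ of $Q_z$.
\If{$Q_z(G)=Q_z(G_0)$} use $G_0$ on $[t_0,z)$ and $G_1$ on $[z,t_1]$.
\Else{} create the nodes $[t_0,z]$ and $[z,t_1]$, with minimizer $G$ at $z$.
\EndIf
\EndIf
\EndFor
\State \Return the resulting stack $\hat\bG$ and its sum $\hat g$.
\end{algorithmic}
\end{algorithm}

If $G_1\subset G_0$, the cut $z$ is the mean response on $G_0\setminus G_1$. The tree has no depth or node size parameter.

It differs from the tree of \cite{qin24} in three ways. Each local model is a weighted classifier fitted to all $k$ observations. Prediction uses the sum \eqref{stack} rather than a descent to one leaf, although the two agree when the fitted sets are nested. Feature cuts, if any, occur inside the local models.

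\subsection{Lebesgue Forest}

Fix $\alpha\in(0,1)$ and suppose that $k=\lfloor\alpha n\rfloor\ge2$. As in \cite{qin24}, we draw $M$ subsamples of size $k$ without replacement, independently given the data. We grow a tree $\hat g_j$ on the $j$th subsample. The forest is
\[
\hat f=\frac1M\sum_{j=1}^M\hat g_j .
\]

We also consider a boosted pair. Let $\hat g_0$ be the tree grown on the full sample. Let $\hat g_1$ be the tree grown on the same points with responses $2Y_i-\hat g_0(X_i)$, again with levels in $[0,1]$. Put
\[
\hat f_{\rm boost}=\tfrac34\hat g_0+\tfrac14\hat g_1 .
\]
This adapts two-step aggregation \cite{audibert07,dai12} to stacks.

\section{Theoretical analysis of the Lebesgue Forest}\label{theory}

The following configuration governs all our bounds.

\begin{definition}
A \emph{ladder} with $m$ rungs of width $v$ is a sequence of disjoint $v$-point sets $S_1,\dots,S_m\subset\mathcal X$ with this property: for every $j$ and every $T\subset S_j$, some $G\in\cC$ satisfies
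\[
G\cap(S_1\cup\dots\cup S_m)=T\cup S_{j+1}\cup\dots\cup S_m .
\]
Its \emph{size} is $mv$. The \emph{ladder number} is
\[
L_n(\cC)=\max\{mv:\ \text{there is a ladder with $m$ rungs of width $v$, and } m^3v\le n\}.
\]
For a design $\mu$, let $X_1,X_2,\dots$ be i.i.d.\ from $\mu$. With the convention that the size is $0$ when no ladder exists, put
\[
L_n(\cC,\mu)=\max_{1\le N\le n}\E\Big[\text{largest size of a ladder in }\{X_1,\dots,X_N\}\text{ with at most }\sqrt{n/N}\text{ rungs}\Big].
\]
\end{definition}

A ladder with one rung is a shattered set, and a ladder of width one is a system of thresholds. In general a ladder is a fat-shattered set \cite{kearns94} for step functions whose level sets, on the points of the ladder, agree with members of $\cC$.

Both ladder numbers are nondecreasing in $n$. If $mv\le N$ and $m^2\le n/N$, then $m^3v\le n$. Also $mv=(m^3v)^{1/3}v^{2/3}$. Hence
\begin{equation}\label{basic}
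L_n(\cC,\mu)\le L_n(\cC),\qquad \min(V,n)\le L_n(\cC)\le V^{2/3}n^{1/3}.
\end{equation}

\subsection{From training error to test error}

Our first result allows any method of fitting the local models, including greedy ones. Let $P_k$ be the empirical measure of the subsample used by a tree.

\begin{theorem}\label{thm:train}
Let $M\ge2$, and grow each tree by the same, possibly randomized, rule that returns a stack $\hat\bG$ in $\cC$. For every $P$,
\begin{equation}\label{train}
\E R(\hat f)\le \E P_k\Lambda_{\hat\bG}
+C_\alpha\min\Big\{\frac{(1+L_n(\cC,\mu))\log^7n}{n},\ \Big(\frac Vn\Big)^{2/3}\Big\}.
\end{equation}
If the rule is Algorithm \ref{tree}, then $\E P_k\Lambda_{\hat\bG}\le R^*_{\cC}$.
\end{theorem}

Thus the test error of the \emph{forest} is at most the training loss of \emph{one tree}, plus a remainder smaller than the usual $\sqrt{V/n}$. This is a precise form, for the present estimator, of the ensembling argument in \cite{qin24}. The training loss here includes the mistakes of the local models.

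\subsection{Convergence rate for an arbitrary class}

Define the minimax risk and the minimax regret by
\[
\mathcal M_n^{\rm ws}=\inf_{\tilde f}\ \sup_{P\text{ well specified}}\E\|\tilde f-\eta\|^2,
\qquad
\mathcal M_n=\inf_{\tilde f}\ \sup_{P}\big(\E R(\tilde f)-R^*_{\cC}\big).
\]
The infima range over all estimators, and both suprema include all designs $\mu$.

\begin{theorem}\label{thm:main}
For every class $\cC$, the forest of $M\ge2$ trees grown by Algorithm \ref{tree} satisfies
\[
\frac{L_n(\cC)}{256\,n}\le\mathcal M_n^{\rm ws}\le\mathcal M_n
\le\sup_P\big(\E R(\hat f)-R^*_{\cC}\big)
\le C_\alpha\min\Big\{\frac{L_n(\cC)\log^7n}{n},\ \Big(\frac Vn\Big)^{2/3}\Big\}.
\]
\end{theorem}

The class may depend on $n$. So, up to $\log^7n$, misspecification costs nothing, and neither does fitting the levels separately. The lower bound is a routine application of Assouad's method. The substance of the theorem is that the same parameter controls classifiers that are never required to be nested.

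\begin{corollary}\label{cor:three}
Fix $\cC$ and $\alpha$. As $n\to\infty$, each of $\mathcal M_n^{\rm ws}$, $\mathcal M_n$ and the worst-case expected regret of the forest is
\begin{enumerate}
\item $\Omega(1/n)$ and $O(\log^7n/n)$, if $\cC$ has finite Littlestone dimension;
\item $\Theta(n^{-2/3})$, if $\cC$ has infinite Littlestone dimension and $V<\infty$;
\item $\Theta(1)$, if $V=\infty$.
\end{enumerate}
\end{corollary}

\subsection{The role of the ensemble}

One tree suffices when the model is well specified, but not in general.

\begin{theorem}\label{thm:one}
Let $\hat g$ be the output of Algorithm \ref{tree} on the full sample of size $n\ge2$.
\begin{enumerate}
\item If $P$ is well specified, then $\E\|\hat g-\eta\|^2$ is at most an absolute constant times the minimum in \eqref{train}.
\item There is a class $\cC$ with $V=2$ such that, for all large $n$, some $P$ and some $f$ with level sets in $\cC$ satisfy $\E R(\hat g)-R(f)\ge c\,n^{-3/5}$. This holds however ties are broken.
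\end{enumerate}
\end{theorem}

On this class, two subagged trees have expected regret $O(n^{-2/3})$. Subagging therefore improves the exponent of the rate.

\begin{theorem}\label{thm:boost}
For every $\cC$, every $P$, $n\ge2$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
R(\hat f_{\rm boost})-R^*_{\cC}\le C\min\Big\{\frac{L_n(\cC)\log^7n}{n},\ \Big(\frac Vn\Big)^{2/3}\Big\}+\frac{C\log(1/\delta)}{n}.
\]
\end{theorem}

\subsection{Complexity analysis}

The map $t\mapsto Q_t(G)$ is affine with slope $\#G$, so $t\mapsto\min_GQ_t(G)$ is concave. A set that is optimal at both ends of an interval is therefore optimal throughout it. This justifies lines 3 and 6 of Algorithm \ref{tree}.

In line 7, $z$ is interior and $\#G_1<\#G<\#G_0$. Since the slopes lie in $\{0,\dots,k\}$, the recursion has at most $k$ leaves. One tree thus needs at most $2k+1$ weighted classification fits. The guarantees above need at most $4n+2$ fits in total, and no other access to $\cC$.

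\section{Examples}\label{examples}

\subsection{Halfspaces}

Let $\cC$ be the halfspaces of $\mathbb R^d$, so that $V=d+1$. The sets $S_j=\{je_1,\dots,je_d\}$, $j=1,\dots,m$, form a ladder. To realize a subset of $S_j$, use $\{x:\sum_ix_i/u_i>1\}$ with each $u_i\in\{j-\frac12,j+\frac12\}$.

Hence $L_n(\cC)\ge d\lfloor(n/d)^{1/3}\rfloor$. For $d\le n$ the minimax regret has exact order $(d/n)^{2/3}$, and the forest attains it. The functions it competes with include every monotone single-index function, with no smoothness condition on the link or the design.

\subsection{CART as the local model}

Let each local model be an axis-aligned classification tree with at most $J\ge2$ leaves in $\mathbb R^d$, grown greedily on a grid of levels. Such trees induce at most $(Cdv)^J$ labelings of $v$ points, so $V\le CJ\log(dJ)$. By Theorem \ref{thm:train}, the expected test error of the forest exceeds the expected training level loss of one tree by at most $C_\alpha(J\log(dJ)/n)^{2/3}$. Exact optimization is not needed for this statement.

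\subsection{Classes of infinite VC dimension}

Suppose that, for every $N$, the largest shattered subset of $N$ points drawn from $\mu$ has expected size at most $AN^\theta$. Then $L_n(\cC,\mu)\le\max_{N\le n}\min\{N,A\sqrt n\,N^{\theta-1/2}\}$. By Theorem \ref{thm:train}, the expected regret of the forest is
\[
O\big(n^{-(2-2\theta)/(3-2\theta)}\log^7n\big)\ \text{ if }\theta<\tfrac12,
\qquad
O\big(n^{-(1-\theta)}\log^7n\big)\ \text{ if }\theta\ge\tfrac12 .
\]

For example, take convex polygons and a design with density at most $B$ on the unit square. By \cite{valtr95}, $v$ uniform points are in convex position with probability $\binom{2v-2}{v-1}^2/v!^2$. The expected number of shattered $v$-subsets is therefore at most $(16BN)^v/v!^3$, which gives $\theta=1/3$. Problem \eqref{local} can be solved by dynamic programming \cite{islands}. So the forest runs in polynomial time and competes with all quasiconcave functions at rate $n^{-4/7}\log^7n$, for any conditional law of $Y\in[0,1]$.

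\section{Discussion and Limitation}\label{discussion}

Theorem \ref{thm:main} shows that range partitioning followed by subagging is a near-optimal reduction from bounded regression to classification, for every class of level sets. The results concern the estimators of Section \ref{method}. They make no claim about the original routing rule of \cite{qin24}, and we report no experiments.

The lower bound is a worst case over designs, with level sets identified up to null sets. A fixed design can be easier. So can a class whose level sets are required to belong to $\cC$ on all of $\mathcal X$. The bound in terms of $L_n(\cC,\mu)$ is only an upper bound.

We have not optimized the power of $\log n$, and we do not know whether $3/5$ is the exact exponent of one tree. Finally, solving \eqref{local} exactly is hard for many classes, including halfspaces in high dimension. By Theorem \ref{thm:train}, the optimization error, averaged over levels, is then added to the regret.

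\appendix
\section{Appendix}

\subsection{Two identities and a symmetrization bound}

For a stack $\bG$ with sum $g$, define
\[
\nu_{\bG}(x)=2\int_0^1t\,\one_{G_t}(x)\,dt-g(x)^2 .
\]
Among subsets of $[0,1]$ of measure $g(x)$, the interval $[0,g(x)]$ minimizes the integral of $t$. Hence $0\le\nu_{\bG}\le1$. For $h:\mathcal X\to[0,1]$, define
\[
d_{\bG,h}(x)=2\int_0^1|h(x)-t|\,\one\big\{x\in G_t\triangle\{h>t\}\big\}\,dt\in[0,1].
\]
The integrand equals $(t-h)(\one_{G_t}-\one_{\{h>t\}})$. Direct integration gives
\begin{equation}\label{ident}
\Lambda_{\bG}(x,y)=(y-g(x))^2+\nu_{\bG}(x),\qquad d_{\bG,h}=(g-h)^2+\nu_{\bG}.
\end{equation}

Given points $\mathbf x=(x_1,\dots,x_n)$, let $E_t(G)=\{i:x_i\in G\triangle\{h>t\}\}$. Let $\varepsilon_1,\dots,\varepsilon_n$ be independent random signs. For $0<\lambda\le1$, we use the following levelwise version of the offset complexity of \cite{liang15}:
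\[
\Phi(\mathbf x,h,\lambda)=\int_0^1\E_\varepsilon\sup_{G\in\cC}\sum_{i\in E_t(G)}\big(\varepsilon_i-\lambda|h(x_i)-t|\big)\,dt .
\]

We will use one comparison several times. Suppose that $\varepsilon_i$ is replaced by $\xi_i\varepsilon_i$ in such a supremum, where $\xi_i$ does not depend on $G$ or on the signs. The expectation is then convex and even in each $\xi_i$. So it can only increase when all $\xi_i$ are replaced by a common upper bound on $|\xi_i|$.

\begin{lemma}\label{lem:sym}
Let $\hat\bG$ be any stack fitted to an i.i.d.\ sample of size $k$ with design points $\mathbf X$. For every deterministic $h:\mathcal X\to[0,1]$ and $0<\kappa\le1$,
\[
\E P\Lambda_{\hat\bG}-\kappa\,\E Pd_{\hat\bG,h}\le\E P_k\Lambda_{\hat\bG}+\frac6k\,\E\,\Phi(\mathbf X,h,\kappa/3).
\]
\end{lemma}

\begin{proof}
For fixed $t$, put
\[
\psi_G=2(t-y)(\one_G-\one_{\{h>t\}}),\qquad e_G=2|h-t|\,\one_{G\triangle\{h>t\}} .
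\]
Since $h$ is deterministic, $\E(P-P_k)(y-h)^2=0$. It therefore suffices to bound the integral over $t$ of $\E\sup_G\{(P-P_k)\psi_G-\kappa Pe_G\}$. The expression in braces equals
\[
(P-P_k)\big(\psi_G-\tfrac\kappa2e_G\big)-\tfrac\kappa2(P+P_k)e_G .
\]
Replace $P$ by the empirical measure of an independent sample, using Jensen's inequality. Exchange the $i$th points of the two samples according to $\varepsilon_i$, which leaves the last term unchanged. Splitting the supremum in two gives the bound
\[
\frac2k\,\E\sup_G\sum_{i\in E_t(G)}\big(\xi_i\varepsilon_i-\kappa|h(X_i)-t|\big),
\]
where $|\xi_i|\le2+\kappa\le3$ and $\xi_i$ does not depend on $G$. Now replace each $\xi_i$ by $3$.
\end{proof}

\subsection{From overfitting to ladders}

\begin{proposition}\label{prop:key}
Let $n\ge2$, $0<\lambda\le1$ and $h:\mathcal X\to[0,1]$. Then:
\begin{enumerate}
\item[(i)] $\Phi(\mathbf x,h,\lambda)\le C\lambda^{-1}L_n(\cC)\log^7n$ for every $\mathbf x$;
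\item[(ii)] $\E\Phi(\mathbf X,h,\lambda)\le C\lambda^{-1}(1+L_n(\cC,\mu))\log^7n$ if the points are i.i.d.\ from $\mu$;
\item[(iii)] $\Phi(\mathbf x,h,\lambda)\le C\lambda^{-1}V^{2/3}n^{1/3}$ for every $\mathbf x$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of (i) and (ii)]
Fix $\mathbf x$. Write $h_i=h(x_i)$ and $\ell=\log_2(2n)$, so that $2\le\ell\le n$. At level $t$, call the sets $E_t(G)$ \emph{error sets}. Give each error set $E$ the cost $c_t(E)=\sum_{i\in E}|h_i-t|$. The distance between two error sets is the size of their symmetric difference.

Let $a$ and $H$ be powers of two in $[1,n]$, and put
\[
r_{a,H}=8\lambda^{-1}\ell^{3/2}\sqrt{aH}.
\]
Let $T_{a,H}$ be the set of levels $t$ at which there are $2^H$ error sets, each of cost at most $r_{a,H}$, with pairwise distances at least $a$. It is a finite union of intervals. Write $|T_{a,H}|$ for its length.

\medskip\noindent\emph{Step 1: chaining.} We claim that
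\begin{equation}\label{chain}
\Phi(\mathbf x,h,\lambda)\le1+4\ell^{3/2}\sum_{a,H}|T_{a,H}|\sqrt{aH}.
\end{equation}
Fix $t$. Let $Z(E)=\sum_{i\in E}\varepsilon_i$, and let $E_0$ be an error set of least cost.

For each power of two $r\in[1,2n]$, consider the error sets of cost at most $r$. If there are any, they include $E_0$. For each power of two $a\ge1$, let $\mathcal N_{r,a}$ be a maximal subfamily of them that contains $E_0$ and has pairwise distances at least $a$. Then $\mathcal N_{r,1}$ is the whole family, and $\mathcal N_{r,a}=\{E_0\}$ for $a>n$.

Link each member of $\mathcal N_{r,a}$ to a member of $\mathcal N_{r,2a}$ at distance less than $2a$, linking $E_0$ to itself. If $|\mathcal N_{r,a}|\ge2$, let $H=H_{r,a}$ be the largest power of two with $2^H\le|\mathcal N_{r,a}|$. By Hoeffding's inequality, the probability that $Z$ has an increment above $4\sqrt{aH\ell}$ along one of these links is at most
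\[
2^{2H}e^{-4H\ell}\le e^{-3\ell}.
\]
There are at most $2\ell^2$ relevant pairs $(r,a)$, and $2\ell^2e^{-3\ell}\le1/n$. So, with probability at least $1-1/n$, for every $r$ and every $E\ne E_0$ of cost at most $r$,
\[
Z(E)-Z(E_0)\le4\ell^{3/2}\max_a\sqrt{aH_{r,a}} .
\]

On this event, suppose that $Z(E)-Z(E_0)-\lambda c_t(E)>0$. Take the smallest $r$ with $c_t(E)\le r$, and let $(a,H)$ attain the maximum above. Then $c_t(E)<r_{a,H}/2$, so $r\le\max\{1,2c_t(E)\}\le r_{a,H}$. Hence $t\in T_{a,H}$.

Off this event, $Z(E)-Z(E_0)\le n$, which contributes at most $1$ to the expectation. Since $\E Z(E_0)=0$, integration over $t$ proves \eqref{chain}.

\medskip\noindent\emph{Step 2: localizing the error sets.} Fix $(a,H)$ with $T=T_{a,H}$ nonempty. Put
\[
u=\frac{2^{13}\ell\,r_{a,H}}{a}=2^{16}\lambda^{-1}\ell^{5/2}\sqrt{H/a},\qquad
N=\min\{n,\lceil16Hn/a\rceil\},\qquad b=\frac H{10\ell}.
\]
Note that $N/n\le17H/a\le u^2$.

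Choose as many levels $t_1<\dots<t_m$ in $T$ as possible, subject to gaps larger than $2u$. By maximality, $m\ge|T|/(4u)$. If $m\ge2$, then $m\le2(m-1)<1/u$. In all cases, therefore,
\begin{equation}\label{rungs}
m\le\sqrt{n/N}.
\end{equation}

The \emph{bands} $B_j=\{i:|h_i-t_j|\le u\}$ are disjoint. Let $\mathcal E_j$ be a family of $2^H$ error sets witnessing $t_j\in T$. Each of its members has at most $r_{a,H}/u=a/(2^{13}\ell)$ indices outside $B_j$. Any two members therefore differ on at least $a/2$ indices inside $B_j$.

\medskip\noindent\emph{Step 3: subsampling.} Let $I$ be a uniformly random set of $N$ indices. This step starts from the extraction argument of \cite{dudley78}. Call $j$ \emph{good} if both of the following hold:
\begin{enumerate}
\item[(a)] the members of $\mathcal E_j$ have distinct traces on $I\cap B_j$;
\item[(b)] at least $7/8$ of them contain at most $b$ indices of $I\setminus B_j$.
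\end{enumerate}

Condition (a) always holds if $N=n$. Otherwise it fails with probability at most
\[
4^H(1-N/n)^{a/2}\le4^He^{-8H}<1/4 .
\]
For (b), each member contains in expectation at most $17H/(2^{13}\ell)\le b/32$ indices of $I\setminus B_j$. By Markov's inequality, the average count over $\mathcal E_j$ is at most $b/8$ with probability at least $3/4$. In that case (b) holds. So the number $q$ of good $j$ satisfies $\E_Iq\ge m/2$.

\medskip\noindent\emph{Step 4: removing the remaining errors.} There are at most $(n+1)^b\le2^{\ell b}$ sets of at most $b$ indices. So each good $j$ has a subfamily $\mathcal E_j'\subset\mathcal E_j$ of at least $\frac78\,2^{H-\ell b}$ members that all have the \emph{same} trace $D_j$ on $I\setminus B_j$, with $|D_j|\le b$.

Let $I'=I\setminus\bigcup_{j\text{ good}}D_j$. At most $qb$ indices have been deleted. Since the bands are disjoint, at least $3q/4$ good bands lose at most $4b$ indices each. Retain these bands.

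For a retained $j$, the number of distinct traces of $\mathcal E_j'$ on $I'\cap B_j$ is at least
\[
\tfrac78\,2^{H-\ell b-4b}\ge\tfrac78\,2^{7H/10}\ge2^{H/4}.
\]
By Sauer's lemma, a family of VC dimension $v'$ on at most $n$ indices has at most $2^{\ell v'}$ members. Hence $\mathcal E_j'$ shatters a set $J_j\subset I'\cap B_j$ of $v=\lceil H/(4\ell)\rceil$ indices.

Put $S_j=\{x_i:i\in J_j\}$. Its $v$ points are distinct, because $J_j$ is shattered. The sets $S_j$ are disjoint, because the bands are defined by values of $h$.

The members of $\cC$ that give rise to $\mathcal E_j'$ shatter $S_j$. They agree with $\{h>t_j\}$ at every index of $I'\setminus B_j$. So they contain every later retained $S_{j'}$ and miss every earlier one. The retained sets $S_j$ therefore form a ladder in $\{x_i:i\in I\}$, with between $3q/4$ and $m$ rungs of width $v$.

\medskip\noindent\emph{Step 5: conclusion.} Let $s_N(\mathbf x)$ be the expectation over $I$ of the largest size of a ladder in $\{x_i:i\in I\}$ with at most $\sqrt{n/N}$ rungs. By \eqref{rungs} and Steps 3 and 4,
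\[
s_N(\mathbf x)\ge\frac{3m}8\cdot\frac H{4\ell}\ge\frac{3|T|H}{128\,u\ell}.
\]
Substituting the value of $u$ gives
\[
|T_{a,H}|\sqrt{aH}\le C\lambda^{-1}\ell^{7/2}s_N(\mathbf x).
\]
Here $N$ depends only on $(a,H,n)$. There are at most $\ell^2$ pairs $(a,H)$ in \eqref{chain}. Now (i) follows from $s_N(\mathbf x)\le L_n(\cC)$ and $L_n(\cC)\ge1$. Part (ii) follows from $\E s_N(\mathbf X)\le L_n(\cC,\mu)$.
\end{proof}

\begin{proof}[Proof of (iii)]
Assume $V<\infty$. At each level, the error sets have VC dimension at most $V$. Let $A$ be a set of $N$ indices. By Haussler's bound \cite{haussler95}, for $0<a\le N$ their traces on $A$ have an $a$-net of logarithmic size at most $CV\log(eN/a)$. Dudley's entropy integral gives
\begin{equation}\label{inner}
\E\sup_E\sum_{i\in E\cap A}\varepsilon_i\le C\sqrt{VN}.
\end{equation}
We also claim that, for $s>0$,
\begin{equation}\label{outer}
\E\sup_E\sum_{i\in E\cap A}(\varepsilon_i-s)\le\frac{CV}s\log\Big(e+\frac{Ns^2}V\Big).
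\end{equation}
Put $a=V/s^2$. If $N\le a$, then \eqref{outer} follows from \eqref{inner}. Otherwise, take an $a$-net. Since $\E e^{2s(\varepsilon_i-s)}\le1$, the expected maximum over the net is at most its logarithmic size divided by $2s$. Passing from a trace to its nearest net point costs at most $sa$ in the offset. By the entropy integral, it costs at most $C\sqrt{Va\log(eN/a)}$ in the expected supremum of the random part. These three terms prove \eqref{outer}.

Now let $u=(V/n)^{1/3}$. Partition the indices into
\[
A_0(t)=\{i:|h_i-t|\le u\},\qquad A_j(t)=\{i:2^{j-1}u<|h_i-t|\le2^ju\},\quad j\ge1 .
\]
Then $\int_0^1|A_j(t)|\,dt\le2^{j+1}un$ for all $j\ge0$. Apply \eqref{inner} on $A_0(t)$, and \eqref{outer} with $s=\lambda2^{j-1}u$ on $A_j(t)$. Jensen's inequality in $t$ yields
\[
\Phi\le C\sqrt{Vun}+\sum_{j\ge1}\frac{CV}{\lambda2^ju}\log(e+2^{3j})\le C\lambda^{-1}V^{2/3}n^{1/3}.\qedhere
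\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:train}}

Let $\hat g$ be one tree, with stack $\hat\bG$, and let $h(x)=\E\hat g(x)$. This function is deterministic, with values in $[0,1]$.

Present each subsample in random order. Given the data, the trees are i.i.d., and their conditional mean at $x$ is a complete $U$-statistic of order $k$. By \cite{hoeffding48}, the variance of such a statistic is at most $k/n$ times the variance of its kernel. That kernel has variance at most $\operatorname{Var}\hat g(x)$. Hence
\[
\operatorname{Var}\hat f(x)\le\Big[\frac1M+\Big(1-\frac1M\Big)\frac kn\Big]\operatorname{Var}\hat g(x)\le(1-\kappa)\operatorname{Var}\hat g(x),
\qquad\kappa=\frac{1-\alpha}2 .
\]
Both $\hat f$ and $\hat g$ have mean $h$. The bias-variance decomposition, followed by \eqref{ident}, gives
\begin{align*}
\E R(\hat f)&\le\E R(\hat g)-\kappa\,\E\|\hat g-h\|^2\\
&=\E P\Lambda_{\hat\bG}-\E P\nu_{\hat\bG}-\kappa\,\E\|\hat g-h\|^2\\
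&\le\E P\Lambda_{\hat\bG}-\kappa\,\E Pd_{\hat\bG,h}.
\end{align*}
Apply Lemma \ref{lem:sym}, and then parts (ii) and (iii) of Proposition \ref{prop:key} with sample size $k$. Since $\alpha n/2\le k\le n$, this proves \eqref{train}.

Algorithm \ref{tree} minimizes \eqref{local} at every level. So $P_k\Lambda_{\hat\bG}\le P_k\Lambda_{\bF}$ for every fixed stack $\bF$. Taking expectations and then the infimum over $\bF$ proves the last claim. \qed

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:three}}

The upper bound follows from Theorem \ref{thm:train} and \eqref{basic}. The two middle inequalities follow from the definitions.

For the lower bound, take a ladder with $m^3v\le n$ and size $N=mv=L_n(\cC)$. Let $\mu$ be uniform on its points, and put $u=\frac14\sqrt{N/n}\le1/(4m)$. For $\omega\in\{0,1\}^N$, indexed by these points, define
\[
\eta_\omega(x)=\tfrac14+u\,(j-1+\omega_x)\in[\tfrac14,\tfrac12],\qquad x\in S_j .
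\]
Given $X$, let $Y$ be Bernoulli with mean $\eta_\omega(X)$. On the support of $\mu$, every level set of $\eta_\omega$ has the form $T\cup S_{j+1}\cup\dots\cup S_m$ with $T\subset S_j$. So all these distributions are well specified.

If $\omega$ and $\omega'$ differ in one coordinate, the laws of the samples have Kullback--Leibler divergence at most $(n/N)u^2/(3/16)=1/3$. By Pinsker's inequality, their total variation distance is at most $1/2$. Under the uniform prior on $\omega$, any estimator therefore identifies each bit wrongly with probability at least $1/4$. Round its prediction at each point to the nearer of the two possible values. A wrong bit then forces squared error at least $u^2/4$ at that point. The Bayes risk is thus at least $u^2/16=N/(256n)$.

For the corollary, we use the following form of a theorem of Shelah \cite[Theorem 3]{alon19}. A class has infinite Littlestone dimension if and only if, for every $m$, there are points $x_1,\dots,x_m$ and sets $G_1,\dots,G_m\in\cC$ such that $x_j\in G_i$ exactly when $j\ge i$. Equivalently, the class has arbitrarily long ladders of width one.

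If the Littlestone dimension is finite, then $V$ is finite and the number of rungs is bounded. So $L_n(\cC)$ is bounded. If the Littlestone dimension is infinite, then $L_n(\cC)\ge\lfloor n^{1/3}\rfloor$. If $V=\infty$, then $L_n(\cC)=n$, while the regret of the forest is always at most $1$. Theorem \ref{thm:main} now gives the three cases. \qed

\subsection{Proof of Theorem \ref{thm:one}}

\emph{Part 1.} By \eqref{ident}, $P\Lambda_{\hat\bG}=R(\eta)+Pd_{\hat\bG,\eta}$. Apply Lemma \ref{lem:sym} with $k=n$, $h=\eta$ and $\kappa=1/2$. Since $\E P_n\Lambda_{\hat\bG}\le R^*_{\cC}=R(\eta)$, we obtain
\[
\E\|\hat g-\eta\|^2\le\E Pd_{\hat\bG,\eta}\le\frac{12}n\,\E\Phi(\mathbf X,\eta,1/6).
\]
Proposition \ref{prop:key} finishes the proof.

\medskip\noindent\emph{Part 2.} Let $\mathcal X$ consist of the groups $\{a_j,b_j,c_j\}$, $j\ge1$. Let $U_j$ be the union of the groups with index greater than $j$. Let $\cC$ consist of $U_0$ and the sets $U_j$, $U_j\cup\{a_j\}$ and $U_j\cup\{c_j\}$ for $j\ge1$. A shattered set must lie in one group, and each group has only four traces. Since $\{a_j,c_j\}$ is shattered, $V=2$.

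For a small constant $w_0>0$, put
\[
m=\lceil n^{1/5}\rceil,\qquad w=\frac{w_0}m,\qquad N=\frac n{3m},\qquad\delta=N^{-1/2},\qquad\theta_j=\tfrac12+5jw .
\]
Then $w^2\le w_0^2\delta$ and $\delta/w\to0$. Let $X$ be uniform on the first $m$ groups, and set
\[
\eta(a_j)=\theta_j+w+\delta,\qquad\eta(b_j)=\theta_j-2w,\qquad\eta(c_j)=\theta_j+w .
\]
Let $Y-\eta(X)$ be uniform on $[-\frac14,\frac14]$ and independent of $X$. Then $Y\in[0,1]$ when $w_0$ is small and $n$ is large.

Define $f(a_j)=\eta(a_j)$ and $f(b_j)=f(c_j)=\theta_j-w/2$. This function has its level sets in $\cC$. Its squared errors against $\eta$ sum to $9w^2/2$ on each group.

Let $I_j=[\theta_j-\frac52w,\theta_j+\frac32w]$. These intervals are disjoint. Let $\Omega$ be the event that each of the $3m$ points is observed between $N/2$ and $2N$ times, and that the three sample means of group $j$ lie in $I_j$ for every $j$. Since $Nw^2\asymp n^{2/5}$, we have $\mathbb P(\Omega^c)=o(1/n)$.

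On $\Omega$, a minimizer of $Q_t$ contains all of group $j$ when $t$ is below $I_j$. It contains none of that group when $t$ is above $I_j$. Indeed, otherwise $U_{j-1}$ or $U_j$, respectively, would be strictly better.

Let $N_a,N_c$ and $\bar Y_a,\bar Y_c$ be the counts and sample means at $a_j,c_j$. Put
\[
\Delta(t)=Q_t(U_j\cup\{c_j\})-Q_t(U_j\cup\{a_j\})=N_a(\bar Y_a-t)-N_c(\bar Y_c-t).
\]
On $\Omega$ there are three cases.
\begin{itemize}
\item If $\Delta>0$ on $I_j$, then $\hat g(b_j)=\hat g(c_j)$. The squared errors of $\hat g$ on the group sum to at least $9w^2/2$.
\item If $\Delta<0$ on $I_j$, then $\hat g(a_j)=\hat g(b_j)$. They sum to at least $(3w+\delta)^2/2\ge9w^2/2+3w\delta$.
\item If $\Delta$ vanishes somewhere on $I_j$, we use only that they are nonnegative.
\end{itemize}

The variable $\Delta(\theta_j+w)$ is $N_a\delta$ plus a sum of $N_a+N_c$ independent centered uniform variables. Given design points whose counts are as in $\Omega$, it has a log-concave density with variance of order $N$. That density is therefore at most $C/\sqrt N$.

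The third case requires $|\Delta(\theta_j+w)|\le4w|N_a-N_c|$, and $\E|N_a-N_c|\le\sqrt{2N}$. So it has probability at most $Cw$. By the central limit theorem, $\Delta(\theta_j+w)/\sqrt N$ converges to a nondegenerate normal law. So the second case has probability at least $c$ for large $n$. Neither constant depends on $w_0$.

Summing over the groups, with mass $1/(3m)$ on each point, gives
\[
\E R(\hat g)-R(f)\ge cw\delta-Cw^3-o(1/n)\ge(c-Cw_0^2)\,w\delta-o(1/n).
\]
Fix $w_0$ small enough. Since $w\delta\asymp n^{-3/5}$, the proof is complete. \qed

\subsection{Proof of Theorem \ref{thm:boost}}

Choose a fixed stack $\bF$, with sum $f$, such that $P\Lambda_{\bF}\le R^*_{\cC}+1/n$. For any two stacks $\bG_0,\bG_1$ with sums $g_0,g_1$, put
\[
p=\tfrac34g_0+\tfrac14g_1,\qquad K=(y-p)^2-\Lambda_{\bF},\qquad W=\nu_{\bF}+d_{\bG_0,f}+d_{\bG_1,f}.
\]
We must bound $PK$ for the fitted pair.

\medskip\noindent\emph{Step 1: a deterministic inequality.} By \eqref{ident},
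\[
(y-p)^2=\tfrac34\Lambda_{\bG_0}+\tfrac14\big(\Lambda_{\bG_1}-\tfrac12d_{\bG_1,g_0}\big)-\tfrac34\nu_{\bG_0}-\tfrac18\nu_{\bG_1}-\tfrac1{16}(g_0-g_1)^2 .
\]
Up to a term that does not depend on $\bG$,
\[
\Lambda_{\bG}-\tfrac12d_{\bG,g_0}=\int_0^1\big(t-(2y-g_0)\big)\one_{G_t}\,dt .
\]
So the first fitted stack minimizes $P_n\Lambda_{\bG}$, and the second minimizes $P_n(\Lambda_{\bG}-\frac12d_{\bG,g_0})$. Comparing both with $\bF$ gives, for the fitted pair,
\[
P_nK\le-P_n\Big[\tfrac18\nu_{\bF}+\tfrac18(f-g_0)^2+\tfrac34\nu_{\bG_0}+\tfrac18\nu_{\bG_1}+\tfrac1{16}(g_0-g_1)^2\Big]\le-\tfrac1{32}P_nW .
\]
The last step uses $(g_1-f)^2\le2(g_1-g_0)^2+2(g_0-f)^2$.

Put $K'=K+W/64$. The fitted pair then satisfies
\[
PK\le(P-P_n)K'-\tfrac1{64}(P+P_n)W .
\]
For every pair, $|K|\le2|p-f|+\nu_{\bF}$ and $0\le W\le3$. Hence $K^2\le8W$ and $K'^2\le17W$.

\medskip\noindent\emph{Step 2: exponential moments.} Write $K_i',W_i$ for the values at the $i$th observation. For $z\in\mathbb R^n$ and $\gamma>0$, let
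\[
S_\gamma(z)=\sup_{\bG_0,\bG_1}\sum_{i=1}^n(z_iK_i'-\gamma W_i).
\]
Symmetrize as in Lemma \ref{lem:sym}, and apply the Cauchy--Schwarz inequality. For $\theta>0$, this gives
\[
\E e^{\theta nPK}\le\E e^{2\theta S_{1/64}(\varepsilon)} .
\]
Maurey's convex infimum-convolution inequality \cite{maurey91}, combined with Jensen's inequality, states that every convex $\varphi$ on $\mathbb R^n$ satisfies
\[
\E_\varepsilon\exp\Big(\inf_z\big\{\varphi(z)+\tfrac1{16}|\varepsilon-z|^2\big\}\Big)\le\exp\big(\E_\varepsilon\varphi(\varepsilon)\big).
\]
Take $\varphi=2\theta S_{1/128}$ and $\theta=1/(128\cdot136)$. The infimum is at least
\[
\sup_{\bG_0,\bG_1}\sum_i\Big[2\theta\big(\varepsilon_iK_i'-\tfrac1{128}W_i\big)-16\theta^2K_i'^2\Big]\ge2\theta S_{1/64}(\varepsilon).
\]
Therefore $\E e^{\theta nPK}\le\E\exp\big(2\theta\,\E_\varepsilon S_{1/128}(\varepsilon)\big)$.

\medskip\noindent\emph{Step 3: reduction to $\Phi$.} Write $d_j=d_{\bG_j,f}$. Then
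\[
K'=(y-p)^2-(y-f)^2+\tfrac1{64}(d_0+d_1)-\tfrac{63}{64}\nu_{\bF}.
\]
The last term does not depend on the pair, so it contributes mean zero. Drop $\nu_{\bF}$ from the offset as well. Split the remaining offset equally between the squared-loss part and the part $(d_0+d_1)/64$.

The contraction inequality with an offset \cite{meir03} says that a $B$-Lipschitz function of $p(X_i)$ multiplying $\varepsilon_i$ may be replaced by $B\,p(X_i)$ without decreasing the expected supremum. We may thus replace the squared-loss part by
\[
2(p-f)=\tfrac32(g_0-f)+\tfrac12(g_1-f).
\]
Separating the two stacks leaves four suprema, each with offset $d_j/256$.

By \eqref{cake}, $g_j-f=\int_0^1(\one_{G_{j,t}}-\one_{\{f>t\}})\,dt$. With error sets taken relative to $h=f$, each of the four expected suprema is therefore at most
\[
\int_0^1\E_\varepsilon\sup_G\sum_{i\in E_t(G)}\Big(\xi_i(t)\varepsilon_i-\tfrac1{128}|f(X_i)-t|\Big)dt\le2\Phi(\mathbf X,f,1/256).
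\]
Here $|\xi_i(t)|\le2$, and $\xi_i(t)$ does not depend on $G$.

Let $\bar\Phi=\sup_{\mathbf x}\Phi(\mathbf x,f,1/256)$. We have shown that $\E e^{\theta nPK}\le e^{16\theta\bar\Phi}$. By Markov's inequality, with probability at least $1-\delta$,
\[
R(\hat f_{\rm boost})-R^*_{\cC}\le\frac{1+16\bar\Phi+\theta^{-1}\log(1/\delta)}n .
\]
Parts (i) and (iii) of Proposition \ref{prop:key} complete the proof. \qed

\end{document}
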